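# The Price of Adversarial Order in Multivariate Online Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear regression with scalar responses, features picked from a given set by an adversary cost asymptotically no more than features drawn i.i.d. from the worst distribution on that set. We show that this fails for multivariate responses, and we determine by how much. Some families of feature matrices in dimension $d$ have minimax regret $O(\log\log d)\log T$ under every i.i.d. law, but $d^{1-\varepsilon}\log T$ in the worst order. Conversely, if the i.i.d. regret is at most $\sigma\log T$, then the multivariate Vovk-Azoury-Warmuth algorithm has regret at most $\log T\cdot\exp(O_\sigma((\log\log T)^{1-1/\sigma}))$ in every order and every dimension. For large $\sigma$, no algorithm improves this rate, apart from a constant factor on $\sigma$. In online hierarchical forecasting, an exponential gap already occurs for nested trees.

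## 1. Introduction

A forecaster who predicts one number at a time need not worry about the order of the examples. If the features range over a set spanning $r$ dimensions, the best possible regret is asymptotically $r\log T$. This holds whether an adversary schedules the features or they are sampled independently from the least favorable law. The Vovk-Azoury-Warmuth (VAW) algorithm attains this rate in both cases (Vovk, 2001; Azoury & Warmuth, 2001; Gaillard et al., 2019).

Many applications require a vector of predictions at each step. Hihat et al. (2024) study this setting in order to forecast time series organized in a hierarchy that may change over time. Their algorithm, MultiVAW, has regret $O(d\log T)$, where $d$ is the number of parameters. This bound ignores which matrices can occur, and they conclude by asking how the structure of the summing matrices affects the rates.

For i.i.d. features, the effect of structure is captured by one number, the *total sensitivity* $\sigma$ of the family of matrices. It can be far smaller than $d$. The scalar theory suggests that $\sigma\log T$ should also be the regret on deterministic sequences. This paper settles how far that is true.

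In Section 3 we show that the coefficient of $\log T$ can be unbounded while $\sigma$ stays bounded. It can even be $d^{1-\varepsilon}$ while $\sigma=O(\log\log d)$. We also show that bounded $\sigma$ always gives the dimension-free regret $(\log T)^{1+o(1)}$, and we identify the form of the $o(1)$ term. Section 4 treats hierarchical forecasting. The appendices contain the construction and the proofs.

**Notations.** We write $[T]=\{1,\dots,T\}$, and $[x,y]$ for an interval of integers, which is empty if $x>y$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We use $\preceq$ for the positive semi-definite order and $\otimes$ for the Kronecker product. Logarithms are natural, and $0/0=0$.

## 2. Problem Statement

### 2.1. Adversarial and Random Features

Let $\mathcal X$ be a family of matrices with $d$ columns and norm at most 1. At each step $t\in[T]$:

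1. The learner sees $X_t\in\mathcal X$.
2. The learner announces a prediction $\hat y_t$.
3. A response $y_t$ with $\|y_t\|\le1$ is disclosed.

The regret against $\theta\in\mathbb R^d$ is
$$R_T(\theta)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\sum_{t=1}^T\|X_t\theta-y_t\|^2 .$$
We compare two minimax values. In the second, $P$ is a finitely supported law on $\mathcal X$:
$$\mathcal R_T(\mathcal X)=\inf\ \sup_{X_{1:T}}\ \sup_{y_{1:T}}\ \mathbb E\max_{\|\theta\|\le1}R_T(\theta),\qquad
\mathcal R_T(P)=\inf\ \mathbb E_{X_{1:T}\sim P^{\otimes T}}\ \sup_{y_{1:T}}\ \mathbb E\max_{\|\theta\|\le1}R_T(\theta).$$
The infima range over all algorithms, and the inner expectations are over their randomness. Responses are adversarial in both problems, so only the scheduling of the features differs. We set
$$\rho(\mathcal X)=\liminf_{T\to\infty}\mathcal R_T(\mathcal X)/\log T .$$

### 2.2. Sensitivities

The *total sensitivity* of a class $\mathcal F$ of nonnegative functions on a set $\Omega$ (Langberg & Schulman, 2010) is
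$$\sigma(\mathcal F)=\sup\ \sum_i\ \sup_{\omega\in\Omega}\frac{p_if_i(\omega)}{\sum_jp_jf_j(\omega)} .$$
The outer supremum is over finite lists of functions $f_i\in\mathcal F$ and weights $p_i>0$. We write $\sigma(\mathcal X)$ for the total sensitivity of the functions $\theta\mapsto\|X\theta\|^2$, $X\in\mathcal X$.

Given $\lambda>0$, let $A_t=\lambda I+\sum_{s\le t}X_s^\top X_s$. MultiVAW predicts $\hat y_t=X_tA_t^{-1}\sum_{s<t}X_s^\top y_s$. The *online sensitivities* of a sequence, and their sum, are
$$s_t=\sup_{\theta\neq0}\frac{\|X_t\theta\|^2}{\theta^\top A_t\theta}=\|X_tA_t^{-1}X_t^\top\|,\qquad \Gamma_\lambda=\sum_{t=1}^Ts_t .$$
The usual log-determinant argument gives $\Gamma_\lambda\le d\log(1+T/\lambda)$. Two preliminary statements connect these quantities to regret.

**Proposition 2.1.** *Fix $X_1,\dots,X_T\in\mathcal X$, $\lambda\ge1$ and $\varepsilon\in(0,1)$.*

1. *MultiVAW satisfies $R_T(\theta)\le\lambda\|\theta\|^2+\Gamma_\lambda$ for all responses and all $\theta$.*
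2. *For every algorithm, even one that knows the features in advance, there are responses such that*
$$\mathbb E\max_{\|\theta\|\le1}R_T(\theta)\ge(1-\varepsilon)^2\Big(1-\frac{\Gamma_\lambda}{\lambda\varepsilon^2}\Big)\Gamma_\lambda .$$

**Proposition 2.2.** *For every $P$ and $T$, we have $\mathcal R_T(P)\le1+\sigma(\mathcal X)(1+\log T)$. Moreover,*
$$\sup_P\ \liminf_{T\to\infty}\ \mathcal R_T(P)/\log T=\sigma(\mathcal X).$$

Thus $\sigma(\mathcal X)$ is exactly the i.i.d. counterpart of $\rho(\mathcal X)$, and $\sigma(\mathcal X)\le\rho(\mathcal X)\le d$.

**Example 2.3** (Scalar responses). If every matrix has one row, sensitivities are leverage scores. Then $\sigma(\mathcal X)$ and $\rho(\mathcal X)$ both equal the dimension of the span of $\mathcal X$.

### 2.3. Existing Algorithms and Results

Vector-valued versions of VAW were analyzed by Foster & Simchowitz (2020) and Hihat et al. (2024). Part 1 of Proposition 2.1 is an intermediate step of the latter analysis, which then bounds the operator norm by the trace. Part 2 adapts the classical adversaries for quadratic games (Takimoto & Warmuth, 2000; Abernethy et al., 2009).

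Sums of online sensitivities also control the size of online coresets. They have been bounded for particular classes, such as rank-one quadratic forms (Cohen et al., 2016) and $\ell_p$ objectives (Woodruff & Yasuda, 2023). For general classes, Kong et al. (2021) bound them through the eluder dimension of Russo & Van Roy (2013), which is itself a maximum over ordered sequences. Li et al. (2022) relate the combinatorial eluder dimension to star and threshold patterns. To our knowledge, the relation between the online sum and the total sensitivity of a general real-valued class had not been determined.

## 3. The Price of Order

### 3.1. Regret Bounds for MultiVAW

Our first result transfers a guarantee from i.i.d. features to all sequences, with no dependence on the dimension.

**Theorem 3.1.** *For each $\sigma\ge1$ there is a constant $C_\sigma$ with the following property. If $\sigma(\mathcal X)\le\sigma$ and $T\ge16$, then MultiVAW with $\lambda=1$ satisfies, on every sequence and for every $\theta$,*
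$$R_T(\theta)\le\|\theta\|^2+\log T\cdot\exp\Big(C_\sigma(\log\log T)^{1-1/\lfloor\sigma\rfloor}\Big).$$

This follows from a statement that involves no linear algebra.

**Theorem 3.2.** *Let $f_0>0$ and $f_1,\dots,f_T\ge0$ be functions on any set $\Omega$, and let $F_t=f_0+\dots+f_t$. Suppose that $\sigma(\{f_1,\dots,f_T\})\le\sigma$ and $F_T\le\kappa f_0$, where $\sigma\ge1$ and $\kappa\ge16$. Then*
$$\sum_{t=1}^T\sup_\Omega\frac{f_t}{F_t}\le\min\Big\{\log\kappa\cdot\exp\big(C_\sigma(\log\log\kappa)^{1-1/\lfloor\sigma\rfloor}\big),\ \big(33\log(e\kappa)\big)^{2\sigma}\Big\}.$$

The proof shows that a bound on $\sigma$ forbids long threshold patterns in $\log F_t$ at all scales simultaneously. This yields a recursion between scales. Exponents of a similar shape arise for forbidden patterns in 0-1 matrices (Korándi et al., 2019).

### 3.2. Lower Bounds for All Algorithms

The extra factor in Theorem 3.1 is necessary.

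**Theorem 3.3.** *Fix an integer $k\ge1$. For every sufficiently large $T$, there is a finite family $\mathcal X$ with $\sigma(\mathcal X)\le68k+86$ and*
$$\mathcal R_T(\mathcal X)\ge\log T\cdot\exp\Big(\tfrac16(\log\log T)^{1-1/(k+1)}\Big).$$

Theorems 3.1 and 3.3 together are our main result. For every large fixed $\sigma$, as $T\to\infty$,
$$\sup_{\mathcal X:\ \sigma(\mathcal X)\le\sigma}\mathcal R_T(\mathcal X)=\log T\cdot\exp\Big((\log\log T)^{1-\Theta(1/\sigma)}\Big).$$

The same construction separates the two coefficients of $\log T$ for a family that does not depend on $T$.

**Theorem 3.4.** *Fix an integer $k\ge1$ and $\varepsilon>0$. Each of the following holds, for infinitely many $d$, for some family $\mathcal X$ of diagonal $d\times d$ matrices.*

1. $\sigma(\mathcal X)\le68k+86$ *and* $\rho(\mathcal X)\ge\exp\big(\frac16(\log d)^{1-1/(k+1)}\big)$.
2. $\sigma(\mathcal X)\le C_\varepsilon\log\log d$ *and* $\rho(\mathcal X)\ge d^{1-\varepsilon}$.

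By part 1, no function of $\sigma(\mathcal X)$ bounds $\rho(\mathcal X)$. By part 2, the structure-free rate $d\log T$ can be almost optimal even on a family whose i.i.d. regret barely depends on $d$.

**Remark 3.5** (On the construction). The matrices switch on one new coordinate at a time, so each is surprising when it arrives. Coordinates that are already on keep growing, at speeds governed by the digits of the index. These speeds ensure that, under any weighting, only a few matrices dominate on some coordinate. The growth is also slow, so the adversary can restart the sweep often.

## 4. Application: Online Hierarchical Forecasting

### 4.1. Changing Hierarchies

A hierarchy on $d$ bottom-level series is described by its summing matrix $S$, whose rows are the indicator vectors of its nodes. With features $x_t\in\mathbb R^m$, the competitors predict $S_t\Theta x_t$ for some $\Theta\in\mathbb R^{d\times m}$. This is the problem of Section 2 in dimension $dm$, with $X_t=x_t^\top\otimes S_t$.

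Brégère & Huard (2022) treat a fixed hierarchy. Hihat et al. (2024) allow it to vary and obtain regret $O(dm\log T)$. A natural kind of variation is to add aggregated nodes. Since adding a node increases $S^\top S$, the resulting matrices are totally ordered.

**Example 4.1.** Split $d=2N(N+1)$ products into $N+1$ categories of size $2N$. For $i\in[N]$, let $S_i$ describe the tree whose nodes are the products, the grand total, and the first $i$ categories. Then $I\preceq S_1^\top S_1\preceq\dots\preceq S_N^\top S_N\preceq2dI$.

### 4.2. Regret Guarantees for Nested Hierarchies

**Theorem 4.2.** *Suppose that $I\preceq S_1^\top S_1\preceq\dots\preceq S_N^\top S_N\preceq KI$ with $K>1$. Let*
$$\mathcal X=\{x^\top\otimes S_i:\ i\in[N],\ x\in\mathbb R^m,\ \|x\|^2\le1/K\}.$$

1. *We have $\sigma(\mathcal X)\le m(1+\log K)$.*
2. *For the trees of Example 4.1, with $K=2d$, we have $\rho(\mathcal X)\ge\dfrac{mN}{144\log(4Nd)}$.*

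For any nested family of trees one can take $K=2d^2$. With i.i.d. pairs $(x_t,S_t)$, the coefficient $dm$ therefore improves to $O(m\log d)$. Yet the trees of Example 4.1, presented in a deterministic order, force the coefficient $\Omega(m\sqrt d/\log d)$ on every algorithm.

## 5. Conclusion

The equivalence between random and adversarial features in online least squares depends on the responses being scalar. For multivariate responses, a parametric i.i.d. rate still implies dimension-free regret $(\log T)^{1+o(1)}$, but it does not control the coefficient of $\log T$.

Three questions remain open. We have not determined the constant in the exponent $1-\Theta(1/\sigma)$. We do not know whether bounded $\sigma(\mathcal X)$ forces $\rho(\mathcal X)\le d^{o(1)}$. Finally, our strongest separations use diagonal matrices, and we do not know whether trees admit more than an exponential gap.

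## Appendix A. Chains Without Staircases

This appendix contains the combinatorial part of the upper bound. Fix $M\ge1$.

A *chain* is a sequence $g_0\le\dots\le g_N$ of real functions on a finite set, with $\max(g_i-g_{i-1})\ge1$ for each $i\in[N]$. Its *size* is $N+1$ and its *span* is $\max(g_N-g_0)$.

A *staircase of height $h$ at scale $\delta\ge1$* consists of indices $i_0<\dots<i_h$ and points $\omega_1,\dots,\omega_h$ such that, for all $l\in[h]$,
$$(g_{i_l}-g_{i_{l-1}})(\omega_l)\ge\delta,\qquad(g_{i_h}-g_{i_l})(\omega_l)\le\delta/M .$$
Let $N_k(R)$ be the largest size of a chain with span at most $R$ and no staircase of height $k+1$ at any scale.

**Lemma A.1.** *For $k\ge1$, we have $N_k(R)\le(1+MR)^k$. Moreover, there is a constant $C_k$, depending only on $k$ and $M$, such that for $R\ge e$,*
$$N_k(R)\le R\exp\big(C_k(\log R)^{1-1/k}\big).$$

*Proof.* **The polynomial bound.** We prove it by induction on $k\ge0$, forbidding staircases at scale 1 only. For $k=0$ the size is 1, since any step is a staircase of height 1.

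For $k\ge1$ and $N\ge1$, choose $\omega$ with $(g_1-g_0)(\omega)\ge1$. Group the indices $i\ge1$ by the value of $\lfloor M(g_i-g_0)(\omega)\rfloor$. This gives at most $MR$ groups of consecutive indices. A staircase of height $k$ inside a group would extend to height $k+1$ by prepending the index 0 and the point $\omega$. Hence the size is at most $1+MR(1+MR)^{k-1}\le(1+MR)^k$.

**A recursion between scales.** We claim that for $\Delta\ge1$,
$$N_k(R)\le(1+MR)\,N_k(\Delta)+N_k(R/\Delta)\,N_{k-1}(\Delta).\tag{1}$$
Put $c_0=0$. Let $c_{j+1}$ be the first index $i$ with $\max(g_i-g_{c_j})\ge\Delta$, as long as one exists. The $c_j$ are the starting points of consecutive blocks, each of span less than $\Delta$.

The functions $g_{c_j}/\Delta$ form a chain of span at most $R/\Delta$. A staircase in this chain at scale $\delta$ is a staircase in the original chain at scale $\delta\Delta$. So there are at most $N_k(R/\Delta)$ blocks.

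If there is only one block, (1) is clear. Otherwise choose $\omega$ with $(g_{c_1}-g_0)(\omega)\ge\Delta$. Call a block *exceptional* if it is the first one, or if $g_i(\omega)$ increases by more than $1/M$ within it. There are at most $1+MR$ exceptional blocks, each of size at most $N_k(\Delta)$.

A staircase of height $k$ in any other block would have scale $1\le\delta<\Delta$. Prepending the index 0 and the point $\omega$ would then give a staircase of height $k+1$. These blocks therefore have size at most $N_{k-1}(\Delta)$, which proves (1).

**Solving the recursion.** For $k=1$, the polynomial bound suffices. For $k\ge2$, set
$$x=\log R,\qquad\Delta=\exp(x^{1-1/k})\ge e,\qquad p=\lceil x^{1/k}\rceil,\qquad r_i=N_k(\Delta^i)/\Delta^i .$$
By (1), the polynomial bound and induction on $k$, we have $r_0\le U$ and $r_i\le U+Vr_{i-1}$, where
$$U=2M(2M\Delta)^k,\qquad V=\exp(C_{k-1}x^{1-2/k}).$$
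Since $R\le\Delta^p\le R\Delta$, it follows that $N_k(R)\le R\Delta(p+1)UV^p$. Each of $\Delta$, $p+1$, $U$ and $V^p$ has logarithm $O(x^{1-1/k})$. ∎

## Appendix B. A Family with Small Total Sensitivity

### B.1. Construction

Fix integers $k\ge1$, $q\ge2$ and $J\ge1$, and set
$$\ell=q^k,\qquad a=2\cdot4^q,\qquad b=4^{q+J},\qquad d=b^\ell-1 .$$
The *level* $\nu(x)$ of $x\in[d]$ is the largest $v$ such that $b^v$ divides $x$, so $0\le\nu(x)<\ell$. The level $\nu(W)$ of an interval $W\subseteq[d]$ is the largest level of its points, with $\nu(\emptyset)=-1$.

For $0\le j\le k$, let $L_j(v)$ be the least multiple of $q^j$ strictly greater than $v$. For $L\in[\ell]$, define a measure on $[d]$ by
$$\mu_L(x)=\begin{cases}a^{\nu(x)}\,4^{-J(L-\nu(x))}&\text{if }L=L_j(\nu(x))\text{ for some }0\le j\le k,\\0&\text{otherwise.}\end{cases}$$
For an interval $W$, define
$$\beta_L(W)=\begin{cases}3a^L&\text{if }\nu(W)\ge L,\\ \mu_L(W)&\text{otherwise,}\end{cases}\qquad\qquad\phi(W)=\sum_{L=1}^\ell\beta_L(W).$$

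Suppose that $\nu(W)<h\le L$. For $0\le v<h$, the interval $W$ has fewer than $b^{h-v}$ points of level $v$. Since $b/a=4^J/2$, we get
$$\mu_L(W)\le a^h4^{-J(L-h)}\sum_{v=0}^{h-1}2^{v-h}\le a^h4^{-J(L-h)}.$$
We use three consequences.

First, taking $h=L$ shows that each $\beta_L$, and hence $\phi$, is monotone under inclusion.

Second, for intersecting intervals $A$ and $B$,
$$\phi(A\cup B)+\phi(A\cap B)\le\phi(A)+\phi(B).\tag{2}$$
Indeed, for a single $\beta_L$ this is an equality when both levels are below $L$. Otherwise it follows from monotonicity.

Third, since $a\ge32$, a nonempty interval of level $v$ satisfies
$$\phi(W)\le4a^v+\tfrac43a^{v+1}\le\tfrac32a^{v+1}.\tag{3}$$

Finally, for $t\in[d]$, let $D_t$ be the diagonal $d\times d$ matrix with entries
$$D_t(\omega)=d^{\,4^J\phi([\omega,t])},\qquad\omega\in[d].$$

### B.2. Few Matrices Can Dominate

Let $p^*=(4^{J+1}+1)\big(2(J+1)(k+1)+1\big)$.

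**Lemma B.1.** *Suppose that $t_0<\dots<t_p$ and $\omega_0,\dots,\omega_p$ in $[d]$ satisfy, for all $i<j$,*
$$\phi([\omega_i,t_i])+\phi([\omega_j,t_j])>\phi([\omega_i,t_j])+\phi([\omega_j,t_i]).\tag{4}$$
*Then $p\le p^*$.*

*Proof.* For $i\in[p]$, let $W_i=[\omega_i,t_i]$ and $v_i=\nu(W_i)$.

**Step 1: the intervals are ordered.** By monotonicity, (4) with $i=0$ gives $\phi(W_j)>0$. So each $W_j$ is nonempty.

If $1\le i<j$ and $\omega_j\le\omega_i$, then (4) contradicts (2) applied to $[\omega_j,t_i]$ and $[\omega_i,t_j]$. Thus $\omega_1<\dots<\omega_p$.

Let $H_{ij}$ be the smallest interval containing $W_i$ and $W_j$. It contains every $W_l$ with $l$ between $i$ and $j$. Condition (4) now reads
$$\phi(W_i)+\phi(W_j)>\phi(H_{ij})+\phi(W_i\cap W_j),\qquad i\ne j.\tag{5}$$

**Step 2: the levels decrease, then increase.** Suppose that $h=\nu(H_{ij})$ exceeds both $v_i$ and $v_j$. By (3), the left side of (5) is at most $3a^h\le\phi(H_{ij})$, a contradiction. Hence $\nu(H_{ij})=\max(v_i,v_j)$.

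Choose an interval $W_*$ of minimal level $u$ among $W_1,\dots,W_p$. The last identity shows that, on each side of $W_*$, the levels are nondecreasing as one moves away from it.

Let $G_{ij}=H_{ij}\setminus(W_i\cup W_j)$ be the *gap* between two intervals, and suppose that $v_i\le v_j$. For $L\le v_j$ we have $\beta_L(W_j)=\beta_L(H_{ij})$. For $L>v_j$, the function $\beta_L$ equals $\mu_L$ on all four intervals in (5). Therefore (5) becomes
$$\sum_{L>v_j}\mu_L(G_{ij})<\sum_{L\le v_j}\big[\beta_L(W_i)-\beta_L(W_i\cap W_j)\big].\tag{6}$$

**Step 3: each level occurs at most $4^{J+1}+1$ times.** Suppose that $v_i=v_j=v$. The right side of (6) must be positive, so $W_i\cap W_j$ has no point of level $v$.

That right side is also less than $4a^v$, while each point of level $v$ has $\mu_{v+1}$-mass $4^{-J}a^v$. So $G_{ij}$ contains fewer than $4^{J+1}$ such points.

Apply this to the first and last intervals of level $v$. Every other interval of level $v$ contributes its own point of level $v$ to their gap, which proves the claim.

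**Step 4: few levels occur.** Call an integer *special* if, for some $0\le j\le k$, it is a multiple of $q^j$ lying in $(u,\,u+(J+1)q^j]$. There are at most $(J+1)(k+1)$ special integers.

Let $W$ and $W'$ be consecutive intervals of the list, with $W'$ farther from $W_*$, and with levels $v<v'$. We allow $W=W_*$. We show that $(v,v']$ contains a special integer.

We first find $x\in W\setminus W'$ and $j$ such that
$$v<L_j(\nu(x))\le v'.$$
If $W\cap W'$ has no point of level $v$, take any $x\in W$ of level $v$, and $j=0$. Otherwise, in (6) for the pair $(W,W')$, the terms with $L\le v$ vanish. Then $\mu_L(W\setminus W')>0$ for some $L\in(v,v']$, which provides $x$ and $j$.

If $\nu(x)\le u+Jq^j$, then $L_j(\nu(x))$ is special and we are done.

Otherwise, let $j'$ be the least integer with $\nu(x)\le u+Jq^{j'}$. Then $j<j'\le k$. The integer $L=L_{j'}(\nu(x))$ is special, and $L\ge L_j(\nu(x))>v$. By minimality of $j'$,
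$$J(L-\nu(x))\le Jq^{j'}\le q\,(\nu(x)-u-1).$$
Since $\nu(x)\ge u+2$, this and (3) give
$$\mu_L(x)\ge a^{\nu(x)}4^{-q(\nu(x)-u-1)}=a^{u+1}2^{\nu(x)-u-1}\ge2a^{u+1}>\phi(W_*).$$
The point $x$ is not in $W_*$, because its level exceeds $u$. As $x\in W\setminus W'$, it lies in the gap between $W_*$ and $W'$. For this pair, the right side of (6) is at most $\phi(W_*)$. Hence $L\le v'$, as required.

The level can therefore increase at most $(J+1)(k+1)$ times on each side of $W_*$. Step 3 completes the proof. ∎

**Lemma B.2.** *The functions $\theta\mapsto\theta^\top D_t\theta$, $t\in[d]$, have total sensitivity at most $p^*+1$.*

*Proof.* We use the exponential form of the Gumbel-max trick. In effect, it bounds total sensitivity by tropical rank in the sense of Develin et al. (2005).

Fix weights $p_t\ge0$, not all zero. The supremum of a ratio of diagonal quadratic forms is attained at a coordinate vector. Let $E_1,\dots,E_d$ be independent standard exponential variables, and say that $t$ *wins at* $\omega$ if it maximizes $p_tD_t(\omega)/E_t$. Ties for the maximum have probability zero, and
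$$\sum_t\max_\omega\frac{p_tD_t(\omega)}{\sum_sp_sD_s(\omega)}=\sum_t\max_\omega\mathbb P(t\text{ wins at }\omega)\le\mathbb E\,\#\{t:\ t\text{ wins at some }\omega\}.$$
If $t\neq t'$ win at $\omega$ and $\omega'$ respectively, then $D_t(\omega)D_{t'}(\omega')>D_{t'}(\omega)D_t(\omega')$. After taking logarithms, this is (4). By Lemma B.1, there are at most $p^*+1$ winners. ∎

## Appendix C. Proofs

### C.1. Proof of Proposition 2.1

Write $H_t=X_tA_t^{-1}X_t^\top$. Hihat et al. (2024, Appendix C.1) show that MultiVAW satisfies
$$R_T(\theta)\le\lambda\|\theta\|^2+\sum_ty_t^\top H_ty_t$$
for all $\theta$. Part 1 follows.

For part 2, let $\vartheta_t$ minimize $Q_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}\|X_s\theta-y_s\|^2$. Put $r_t=y_t-X_t\vartheta_{t-1}$. Completing the square gives
$$\vartheta_t=\vartheta_{t-1}+A_t^{-1}X_t^\top r_t,\qquad\min Q_t-\min Q_{t-1}=\|r_t\|^2-r_t^\top H_tr_t .$$

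We choose the responses at random. Let $u_t$ be a unit top eigenvector of $H_t$. If $\|\vartheta_{t-1}\|\le\varepsilon$, set $r_t=\pm(1-\varepsilon)u_t$ with a fresh fair sign. Otherwise set $r_t=0$, so that $\vartheta$ freezes.

The increments satisfy
$$\|\vartheta_t-\vartheta_{t-1}\|^2\le r_t^\top H_tr_t/\lambda\le(1-\varepsilon)^2s_t/\lambda\le(1-\varepsilon)^2 .$$
Hence $\|\vartheta_t\|\le1$ and $\|y_t\|\le1$ at all times. The sequence $(\vartheta_t)$ is a martingale starting at 0, so $\mathbb E\|\vartheta_T\|^2\le\Gamma_\lambda/\lambda$. By Markov's inequality, it freezes with probability at most $\Gamma_\lambda/(\lambda\varepsilon^2)$.

Given the past, $r_t$ is centered, so any algorithm has expected loss at least $\mathbb E\sum_t\|r_t\|^2$. The loss of $\vartheta_T$ is at most $\min Q_T$. Thus
$$\mathbb E\,R_T(\vartheta_T)\ge\sum_t\mathbb E\,r_t^\top H_tr_t\ge(1-\varepsilon)^2\Big(1-\frac{\Gamma_\lambda}{\lambda\varepsilon^2}\Big)\Gamma_\lambda .$$
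The responses are independent of the algorithm's randomness, so some fixed realization attains this bound. ∎

### C.2. Proof of Proposition 2.2

Let $f_t(\theta)=\|X_t\theta\|^2$. By exchangeability,
$$\mathbb E\,s_t\le\frac1t\,\mathbb E\sum_{i\le t}\sup\frac{f_i}{f_1+\dots+f_t}\le\frac{\sigma(\mathcal X)}t .$$
Proposition 2.1 with $\lambda=1$ gives the upper bound.

Conversely, let $P$ put mass $p_i$ on a matrix with quadratic form $h_i$, and let $\bar h=\sum_ip_ih_i$. Fix any vectors $\theta_i$ with $\bar h(\theta_i)>0$, and take $\lambda=\log^2T$. Conditioning on $X_t$ and applying Jensen's inequality,
$$\mathbb E\,\Gamma_\lambda\ge\sum_{t=1}^T\sum_i\frac{p_ih_i(\theta_i)}{\lambda\|\theta_i\|^2+h_i(\theta_i)+(t-1)\bar h(\theta_i)}=(1-o(1))\log T\,\sum_i\frac{p_ih_i(\theta_i)}{\bar h(\theta_i)} .$$
Also $\Gamma_\lambda/\lambda\le d\log(1+T)/\log^2T$, which tends to 0 uniformly over the features.

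Apply part 2 of Proposition 2.1 conditionally on the features. Let $T\to\infty$ and then $\varepsilon\to0$. Taking the supremum over the $\theta_i$ and over $P$ finishes the proof. ∎

### C.3. Proof of Theorems 3.1 and 3.2

Restricting $\Omega$ cannot increase the total sensitivity. By keeping one near-maximizer of each $f_t/F_t$, we may assume that $\Omega$ is finite.

Choose an integer $k\ge1$ and $\eta\in(0,1)$ such that
$$(k+1)\frac{1-\eta}{1+\eta}>\sigma,\tag{7}$$
and set $M=(k+1)\log(e/\eta)$.

Put $t_0=0$. Let $t_{i+1}$ be the first time $t$ with $\max F_t/F_{t_i}\ge e^M$, as long as one exists. The functions $g_i=M^{-1}\log F_{t_i}$ form a chain of span at most $(\log\kappa)/M$.

**This chain has no staircase of height $k+1$.** Such a staircase would give $\delta\ge1$, times $\tau_0<\dots<\tau_{k+1}$ and points $\omega_l$ such that, with $E_l=F_{\tau_l}(\omega_l)$,
$$F_{\tau_{l-1}}(\omega_l)\le e^{-M\delta}E_l,\qquad F_{\tau_{k+1}}(\omega_l)\le e^\delta E_l .$$
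Let $z=e^\delta/\eta$. Since $z\le(e/\eta)^\delta$, we have $z^ke^{-M\delta}\le\eta$.

Give weight $z^{-l}$ to each $f_t$ in the $l$-th group $\tau_{l-1}<t\le\tau_l$. At $\omega_l$, in units of $z^{-l}E_l$, the weighted contributions are as follows:

- group $l$ contributes at least $1-\eta$;
- the earlier groups contribute at most $z^ke^{-M\delta}\le\eta$;
- the later groups contribute at most $e^\delta/z=\eta$.

The sensitivities in each of the $k+1$ groups thus sum to at least $(1-\eta)/(1+\eta)$. This contradicts (7).

**Summing over the chain.** Let $t'$ be the last time before $t_{i+1}$, or $t'=T$ if $t_i$ is the final selected time. For $t_i<t\le t'$,
$$F_t\ge e^{-M}F_{t'}\ge e^{-M}\sum_{t_i<s\le t'}f_s .$$
These times therefore contribute at most $\sigma e^M$ in total. Each selected time contributes at most 1. Hence
$$\sum_t\max\frac{f_t}{F_t}\le(1+\sigma e^M)\,N_k\big((\log\kappa)/M\big).$$

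For the first bound of Theorem 3.2, take $k=\lfloor\sigma\rfloor$ and $\eta$ small enough for (7). Then apply Lemma A.1 with $R=\log\kappa\ge e$.

For the second bound, take $k=\lfloor2\sigma\rfloor$ and $\eta=1/3$. Then $1+\sigma e^M\le2^\sigma(3e)^{3\sigma}\le33^{2\sigma}$, and the polynomial bound of Lemma A.1 applies.

Theorem 3.1 follows from Proposition 2.1 and Theorem 3.2, after adjusting $C_\sigma$. Take $\Omega$ to be the unit sphere, $f_0=1$, $f_t(\theta)=\|X_t\theta\|^2$ and $\kappa=T+1$. ∎

### C.4. Proof of Theorems 3.3 and 3.4

We first describe the adversary's schedule.

**Lemma C.1.** *Let $S_1,\dots,S_N$ have $d$ columns and satisfy $S_i^\top S_i\preceq KI$, where $K\ge2$ is an integer and $d\le NK$. Suppose there are unit vectors $u_i$ with*
$$\|S_iu_i\|^2\ge N,\qquad\|S_ju_i\|^2\le1\quad\text{for }j<i .$$
*Let $B=2NK$. Suppose that $\mathcal X$ contains $K^{-1/2}x^\top\otimes S_i$ for every $i$ and every coordinate vector $x\in\mathbb R^m$. Then for $T\ge(mB)^{12}$,*
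$$\mathcal R_T(\mathcal X)\ge\frac{mN\log T}{144\log B}.$$

*Proof.* Take $\lambda=\sqrt T$. The features are played in sweeps $r=1,2,\dots$. In sweep $r$, for each coordinate vector $x$ and for $i=1,\dots,N$ in order, play $K^{-1/2}x^\top\otimes S_i$ for a run of $B^r$ rounds.

Before sweep $r$, each $x$ has been used at most $2NB^{r-1}=B^r/K$ times. In particular, sweep $r$ ends by round $mB^{r+1}$.

Suppose that $B^{r-1}\ge\lambda$. Consider the run of $(x,i)$ in sweep $r$, and let $\theta=x\otimes u_i$. At the start of the run,
$$\theta^\top A_t\theta\le\lambda+\frac{B^r}K+(i-1)\frac{B^r}K\le\frac{2NB^r}K .$$
The run adds at least $NB^r/K$ to this quantity. Its online sensitivities therefore sum to at least $1/3$.

Let $y=\log T/\log B\ge12$. Every sweep with $y/2+1\le r\le11y/12-1$ satisfies $B^{r-1}\ge\lambda$ and ends by round $T$. There are at least $5y/12-3\ge y/6$ such sweeps, so $\Gamma_\lambda\ge mNy/18$.

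On the other hand, $md\le T^{1/12}/2$ and $T\ge4^{12}$, so $\Gamma_\lambda\le md\log(1+T)\le\lambda/8$. Proposition 2.1 with $\varepsilon=1/2$ gives regret at least $\Gamma_\lambda/8$. ∎

Now take the matrices of Appendix B. Every singleton satisfies $\phi(\{t\})\ge\beta_1(\{t\})\ge4^{-J}$. Hence $D_t(t)\ge d$, while $D_s(t)=1$ for $s<t$. By (3), all entries are at most the integer
$$K=d^{\frac32\cdot4^Ja^\ell}.$$

Let $\mathcal X=\{(D_t/K)^{1/2}:t\in[d]\}$. Lemma B.2 gives $\sigma(\mathcal X)\le p^*+1$. Lemma C.1 applies with $m=1$, $N=d$ and $\log B\le2\cdot4^Ja^\ell\log d$. It gives
$$\mathcal R_T(\mathcal X)\ge\frac{d}{288\cdot4^Ja^\ell\log d}\,\log T\qquad\text{whenever }\log T\ge24\cdot4^Ja^\ell\log d.\tag{8}$$

**Bounded total sensitivity.** Take $J=1$, fix $k$, and let $q$ be large. Then
$$p^*+1=68k+86,\qquad d/a^\ell\ge2^{\ell-1},\qquad\log d\le3q^{k+1}.$$
For large $q$, the coefficient in (8) is therefore at least $\exp(q^k/2)$. Since $q^k\ge\frac13(\log d)^{k/(k+1)}$, this proves part 1 of Theorem 3.4.

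For large $q$, the condition in (8) holds as soon as $\log\log T\ge3q^{k+1}$. Choose
$$q=\big\lfloor(\tfrac13\log\log T)^{1/(k+1)}\big\rfloor .$$
Since $\frac12\cdot3^{-k/(k+1)}>\frac16$, Theorem 3.3 follows for large $T$.

**An almost linear coefficient.** Take $q=2$, fix $J$ with $5/(2J+4)<\varepsilon$, and let $k$ be large. Then $a^\ell=(d+1)^{5/(2J+4)}$, so the coefficient in (8) eventually exceeds $d^{1-\varepsilon}$. Moreover $2^k=\ell\le\log d$, so $p^*+1\le C_\varepsilon\log\log d$. This proves part 2 of Theorem 3.4. ∎

### C.5. Proof of Theorem 4.2

**Part 1.** Consider a finite list of pairs $(x_j,S_{i_j})$, $j\in[n]$, sorted so that $i_j$ is nondecreasing. Absorb the weights into the $x_j$, and work in their span. Define
$$G_j=\sum_{l\ge j}x_lx_l^\top+\frac1K\sum_{l<j}x_lx_l^\top .$$
We have $S_{i_l}^\top S_{i_l}\succeq S_{i_j}^\top S_{i_j}$ for $l\ge j$, and $S_{i_l}^\top S_{i_l}\succeq K^{-1}S_{i_j}^\top S_{i_j}$ for all $l$. Consequently,
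$$\sum_l\|S_{i_l}\Theta x_l\|^2\ge\|S_{i_j}\Theta G_j^{1/2}\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. By the Cauchy-Schwarz inequality, the $j$-th sensitivity is at most $x_j^\top G_j^{-1}x_j$.

Since $G_j-G_{j+1}=(1-1/K)x_jx_j^\top$, concavity of the log-determinant gives
$$(1-1/K)\,x_j^\top G_j^{-1}x_j\le\log\det G_j-\log\det G_{j+1}.$$
Summing over $j$ and using $G_{n+1}=G_1/K$, we obtain
$$\sigma(\mathcal X)\le\frac{m\log K}{1-1/K}\le m(1+\log K).$$

**Part 2.** Let $u_i$ equal $(4N)^{-1/2}$ on category $i$, equal $-(4N)^{-1/2}$ on category $N+1$, and vanish elsewhere. This is a unit vector whose entries sum to zero. Thus $\|S_ju_i\|^2=1$ for $j<i$, and $\|S_iu_i\|^2=1+N$. Lemma C.1 with $K=2d$ and $B=4Nd$ gives the claim. ∎
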